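# Correlation Clustering with Random Noise on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correlation clustering when only some pairs of items have been compared. An arbitrary unweighted graph with $m$ edges is labeled $+$ and $-$ according to an unknown partition of its vertices, and each label is then flipped independently with probability at most $\varepsilon$. We give a randomized polynomial-time algorithm whose clustering has $O(\varepsilon m)$ disagreements in expectation. Thus, when all labels are flipped at the same rate, it comes within an absolute constant factor of the expected cost of the true partition.

We assume nothing about the density or expansion of the graph, or about the number, sizes or connectivity of the clusters. Earlier bounds lose a factor that grows with the number $n$ of vertices or with $1/\varepsilon$, or carry an additive term of order $n\,\mathrm{polylog}\,n$. As a function of $\varepsilon$ and $m$, our bound is optimal up to the constant.

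**Keywords:** correlation clustering, random noise, semidefinite programming, cross-validation

## 1. Introduction

Imagine a database whose records are to be grouped by the person they describe. A classifier can say whether two records match. However, it has been run only on some pairs, chosen by a process we do not control, and each answer is wrong with a small probability $\varepsilon$. If $m$ pairs were examined, the true grouping contradicts about $\varepsilon m$ answers. Can we efficiently find a grouping that does about as well?

Bansal, Blum and Chawla (2004) gave a constant-factor approximation for minimizing disagreements on complete graphs, and studied random noise there. They asked what can be done when edges are missing, and suggested that a suitably defined random case should be easy. The worst case turned out to be equivalent to multicut. It has an $O(\log n)$-approximation (Charikar et al., 2005, Demaine et al., 2006), and no constant-factor approximation under the Unique Games Conjecture (Chawla et al., 2006). For the random case we prove the following.

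THEOREM 1. *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Take any unweighted graph with $m$ edges and any partition of its vertices. Label the edges according to the partition, and flip the labels independently, each with probability at most $\varepsilon$. Given only the labeled graph, the algorithm outputs a clustering whose expected number of disagreements is at most $C\varepsilon m$.*

The expectation is over the noise and the algorithm. It follows that the output differs from the true partition on $O(\varepsilon m)$ edges in expectation. The order of the bound cannot be improved: on disjoint positive triangles with noise rate $\varepsilon\le 1/2$, even the best clustering makes at least $\varepsilon m/4$ mistakes in expectation. Our benchmark is $\varepsilon m$, and we claim no constant ratio on graphs whose optimum is far smaller than that.

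To see the difficulty, suppose we solve the natural semidefinite program and round it with random hyperplanes. If every positive edge has length about $\varepsilon$, each is cut with probability at least about $\sqrt\varepsilon$. So we would like to identify the wrong positive labels first. The obvious test is to hide an edge and predict its label from the others. In a sparse graph, however, hiding edges destroys the connections that the prediction needs. We must therefore look at the positive edges to decide what to hide, and that decision can give away the hidden label. Much of our work goes into making it give away very little.

**Relation to earlier work:** Ignoring the randomness of the noise, one obtains $O(\varepsilon m\log n)$ mistakes from the algorithms above, or $O(\sqrt\varepsilon\log(1/\varepsilon)\,m)$ from hyperplane rounding (see Tamaki and Yoshida, 2014).

The closest result to ours is that of Makarychev, Makarychev and Vijayaraghavan (2015), who achieve $(1+\delta)\mathrm{OPT}+O_\delta(n\log^3 n)$ on arbitrary graphs. Their leading constant is far better than ours, and they allow an adversary to choose which of the randomly selected edges to flip. But their bound is $O(\varepsilon m)$ only when there are polylogarithmically many errors per vertex. A similar additive term appears for semi-random multicut (Makarychev et al., 2012). Theorem 1 needs no such condition, and covers bounded-degree graphs and arbitrarily small noise rates. Other work treats complete graphs (Mathieu and Schudy, 2010) or randomly observed pairs (Chen et al., 2014, Rao et al., 2026).

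We borrow several ideas.

- Voting over subsamples removes a logarithm from learning bounds (Larsen, 2023). Lemma 4 is a metric analogue of the leave-one-out bound of Hanneke and Shaeiri (2026).
- Section 4 also uses greedy tree packing and its stability (Thorup, 2007), and the container algorithm of Kleitman and Winston (1982).
- Section 5 uses a decomposition in the style of Arora et al. (2010), and applies Grothendieck's inequality as in Guédon and Vershynin (2016). It combines an optimal vector solution with the planted one, in the spirit of Kolla et al. (2011).

**Organization of this paper:** Section 2 fixes notation. Section 3 splits the positive graph into objects called links. Sections 4 and 5 give tests for finding the links that join different true clusters. Section 6 uses these tests to prove Theorem 1, and Section 7 lists open questions.

## 2. Notation and Definitions

Let $G=(V,E)$ be the graph, which we may assume has no isolated vertices. Degrees always refer to $G$, and $\mathrm{vol}(Z)$ is the sum of the degrees in $Z$. Let $P$ be the graph of edges labeled $+$. We write $P-e$ for the instance in which $e$ is relabeled $-$.

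An edge is *cross* if its ends lie in different true clusters, *noisy* if its label was flipped, and *false* if it is cross and labeled $+$. Let $N$ be the number of noisy edges. Set
$$k=\varepsilon m,\qquad L=\ln(1/\varepsilon),\qquad \kappa=10^{-4}.$$
Thus $\mathbb E N\le k$. Until the end of Section 6 we assume that $\varepsilon$ is known and that $m^{-2}\le\varepsilon\le\varepsilon_0$, for a small absolute constant $\varepsilon_0$. We often use the following observation.

$(*)$ A labeling in which $e$ is noisy is at most $2\varepsilon$ times as likely as the same labeling with $e$ corrected.

DEFINITION 1. *A **configuration** assigns unit vectors $f(v)$ with nonnegative inner products to the vertices, so that $x(u,v)=1-\langle f(u),f(v)\rangle$ satisfies the triangle inequality. Its **cost** is the sum of $x$ over positive edges plus the sum of $1-x$ over negative edges.*

We identify a configuration with $x$, and write $x(F)$ for the total length of an edge set $F$. The true partition gives a configuration $x^*$ of cost $N$. We minimize linear functions of $x$ with a fixed deterministic semidefinite programming algorithm. Its exponentially small error affects none of our bounds, and we ignore it.

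We need some standard results. The first is due to Dinits et al. (1976) and the second to Călinescu et al. (2004).

FACT 1: In a 2-edge-connected multigraph, contract into a *node* each maximal set of vertices that no 2-edge cut separates. In the resulting *cactus*, every edge lies on exactly one cycle, possibly a loop. Two edges form a cut exactly when they lie on the same cycle.

FACT 2: Given a metric $x$ on $q$ points and $r>0$, one can efficiently sample a partition into cells of diameter at most $r$ that separates $u$ and $v$ with probability $O(\log q)\,x(u,v)/r$.

FACT 3 (Grothendieck): For any real matrix $M$ and unit vectors $f(v)$, we have $\sum M_{uv}\langle f(u),f(v)\rangle\le 2\max s^{\mathsf T}Ms'$, where $s,s'$ range over $\pm1$ vectors.

We also use Cheeger's sweep inequality, and the symmetrization and contraction inequalities for Rademacher sums (Ledoux and Talagrand, 1991).

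## 3. Pockets and Links

Make each vertex $v$ a *terminal* with probability $\min(1,\varepsilon\deg v)$, independently of everything else. The set $S$ of terminals has expected size at most $2k$.

DEFINITION 2. *Let $\Gamma$ be a subgraph of $G$. Its **core** consists of the vertices that cannot be disconnected from the terminals in $\Gamma$ by deleting at most two edges. This includes those terminals. A **pocket** is a connected component of what remains when the core is removed.*

LEMMA 2. *Let $\Gamma$ be independent of $S$.*

*(a) At most two edges of $\Gamma$ leave any pocket.*

*(b) $\mathbb E\sum_Z\mathrm{vol}(Z)^2\le 12m/\varepsilon$, where $Z$ ranges over the pockets.*

*(c) For each vertex $v$ and each $s\ge1$ there is a family of at most $(s+3)^2$ sets with the following property. Every connected set containing $v$ and left by at most two edges either belongs to the family or contains a member of volume at least $s$. In particular, $v$ lies in a pocket of volume at least $\varepsilon^{-2}$ with probability at most $\varepsilon$.*

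Proof: (a) If three edges leave a pocket, then some vertex of a spanning tree of the pocket has three edge-disjoint paths to the core. That vertex would belong to the core.

(b) List the vertices in depth-first order of a spanning forest of $\Gamma$. By (a), a pocket is a union of at most three intervals of the list, each free of terminals. An interval $[u,v]$ is free of terminals with probability at most $e^{-\varepsilon\,\mathrm{vol}[u,v]}$. So the expectation is at most
$$6\sum_u\deg u\sum_{v\ge u}\deg v\;e^{-\varepsilon\,\mathrm{vol}[u,v]}\le 6\cdot 2m/\varepsilon .$$

(c) Grow the set from $v$, always examining the first unexamined edge that leaves the current set. Either add its other end, or skip it because it is one of the two leaving edges. Stop at volume $s$ or when no edge remains. The result is determined by the times of at most two skips. The last claim follows from a union bound. □

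DEFINITION 3. *A **link** of $\Gamma$ is either an edge between core vertices, or a pocket with two leaving edges, together with those edges. Its **anchors** are its two ends in the core. Its **route** is a fixed simple path between the anchors within the link. A link is **bad** if its anchors lie in different true clusters.*

Distinct links are edge-disjoint. Unless we say otherwise, these terms refer to $\Gamma=P$. We first show that pockets are easy to cluster on their own.

LEMMA 3. *One can efficiently cluster the induced instances $G[Z]$, for all pockets $Z$, with $O(k)$ mistakes in total in expectation.*

Proof: Let $N_Z$ count the noisy edges inside $Z$, and find a configuration of cost $c\le N_Z$ on $G[Z]$. Choose a maximal set of centers at mutual distance more than $1/8$. Since $P[Z]$ has a spanning tree of length at most $c$, there are at most $1+16c$ centers.

Pick a uniformly random radius in $(1/8,1/4)$ and assign each vertex to the first center within that radius. At most $2c$ negative edges lie inside clusters, and in expectation at most $8c(1+16c)$ positive edges are cut. The total is $O(N_Z^2)$.

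It remains to count ordered pairs of distinct noisy edges $e,f$ inside a common pocket. If we correct both labels, all vertices of the pocket remain outside the core, and an end of $e$ still shares a pocket with an end of $f$. By $(*)$ and Lemma 2(b), the expected number of pairs is at most $(2\varepsilon)^2\cdot12m/\varepsilon=O(k)$. □

## 4. Testing Links by Holding Them Out

Our first test rejects $O(k)$ links and lets very few bad links through. It repeatedly hides some links, solves the semidefinite program on the rest, and lets the solutions vote.

The analysis has three parts. Voting makes only $O(k)$ errors (Lemma 4). Almost every link can be hidden with constant probability (Lemma 6). Finally, a hidden link looks almost the same as it would if one of its edges were negative (Lemma 7).

LEMMA 4. *Let $F$ be a forest with at most $B$ components, and let $(u_i,v_i)$, $1\le i\le h$, be pairs of its vertices, with targets $b_i\in\{0,1\}$. Let $\mathcal T$ contain each index independently with probability at least $1/8$. Let $x$ be a random configuration, depending on $\mathcal T$ in any way, and put $z_i=|x(u_i,v_i)-b_i|$. Suppose that always*
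$$x(F)\le B\quad\text{and}\quad\sum_{i\in\mathcal T}z_i\le B .$$
*If $\mathbb E z_i\ge a>0$ for every $i$, then $h=O_a(B)$.*

Proof: Put $\omega=a/100$ and $d=\lceil4/\omega^2\rceil$. List the $2h$ endpoints in depth-first order of $F$. Consecutive distances sum to at most $3B$, so the list splits into at most $q=\lceil3B/\omega\rceil+1$ intervals of diameter at most $\omega$. We may assume $q\le h$.

Choose one vector from each interval and record its signs against $d$ random hyperplanes. If two vectors differ in a fraction $t$ of the signs, then $1-\cos\pi t$ estimates their distance with expected error at most $\pi/(2\sqrt d)\le\omega$. Hence $z$ is within $\ell_1$-distance $3\omega h$ of a vector in $[0,1]^h$ that is determined by the intervals and $qd$ bits. These vectors form a fixed family $\mathcal Z$ with $\ln|\mathcal Z|\le q\ln(2eh/q)+qd$.

By Hoeffding's inequality,
$$\mathbb E\max_{\hat z\in\mathcal Z}\Big(\tfrac18\sum_i\hat z_i-\sum_{i\in\mathcal T}\hat z_i\Big)\le\sqrt{h\ln|\mathcal Z|}.$$
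Therefore $ah/8\le B+4\omega h+\sqrt{h\ln|\mathcal Z|}$, which forces $h=O_a(B)$. □

### 4.1. Choosing what to hold out

Merge the terminals of $P$ into a single root, and let $P^\circ$ be the 2-edge-connected component of the root. The merging serves only to define the structure below; anchors are always vertices of $G$. A *twig* is a bridge leaving $P^\circ$, together with everything beyond it. Its anchor is its end in $P^\circ$.

Root the cactus of $P^\circ$ at the core, which is one of its nodes. The *parent* of a cycle is its node nearest the core, and its other nodes are its *children*. Let $s(A)$ count the vertices in a node $A$ and its descendants. The links correspond to the cycles whose parent is the core. We call the edges of such a cycle the *spine* of the link.

An *arc* is either a whole cycle, or one of the two paths into which a cycle is divided by its parent and one child. It includes its inner nodes and everything in $P$ that hangs from them. Its anchors are its two ends. In particular, a link is an arc.

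A set of disjoint arcs is *independent* if deleting one edge from the defining path or cycle of each leaves $P^\circ$ connected. By Fact 1 the choice of edges does not matter, and this defines a matroid (the cographic matroid). Let $\theta=\kappa/500$ and $J=\lceil150L\rceil$.

**Procedure Select:**

1. Treat the cycles independently. If the parent $A$ of a cycle is not the core, choose at most one child, picking $A'$ with probability $s(A')/s(A)$. Divide the cycle at the chosen child, if there is one. Leave all other cycles whole.
2. *Mark* each resulting arc independently with probability $\theta$. Let $\mathcal M$ consist of the marked arcs that lie in no other marked arc.
3. Give each arc of $\mathcal M$ load $\ell_0=0$. For $i=0,\dots,J-1$, let $B_i$ be the greedy basis in order of decreasing $\ell_i$. Obtain $\ell_{i+1}$ by adding one to the load of each arc outside $B_i$.
4. Pick $i<J$ uniformly. Give each arc the priority $\ell_i-g$, using independent variables $g$ with $\Pr[g=j]=\theta(1-\theta)^j$ for $j\ge0$. Output the greedy basis $I$ in order of decreasing priority.

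Ties are broken by comparing the first edges of the arcs in a fixed order of $E$.

LEMMA 5. *Let $e$ be a spine edge of a link $\gamma$ with anchors $a,b$. Then $(P-e)^\circ$ is $P^\circ$ with $\gamma$ removed, and $\gamma-e$ becomes at most two twigs, which we call its **halves**. Outside $\gamma$, the cactus of $P^\circ$ arises from that of $(P-e)^\circ$ by merging into the core the nodes containing $a$ and $b$ and all their ancestors. Each cycle through two merged nodes splits into two cycles.*

Proof: By Fact 1, the edges that become bridges when $e$ is deleted are exactly the other spine edges. This gives the first claim.

The anchors do not share a pocket of $P-e$, since such a pocket would contain both ends of $e$ and would remain outside the core of $P$. So their paths to the core use different cycles. Two edges outside $\gamma$ form a cut of $P^\circ$ exactly when they form a cut of $(P-e)^\circ$ that does not separate $a$ from $b$. This gives the rest. □

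DEFINITION 4. *A link $\gamma$ with spine edge $e$ is **typical** if the set of marks outside $\gamma$ is at most $\varepsilon^{-100\theta}$ times as likely under Select on $P$ as under Select on $P-e$. It is **tested** if it is typical and belongs to $I$.*

This ratio does not depend on the choice of $e$. It is an efficiently computable product over the cycles of $(P-e)^\circ$. By Lemma 5, only cycles in the pockets of $P-e$ containing the anchors contribute to it.

LEMMA 6. *Given the labels and $S$, call a link **rare** if it is tested with probability less than $\theta^2/48$. The expected number of rare links is $O(k)$.*

Proof: Apply Lemma 2(c) to $P-e$ and the ends of $e$, for each $e$. After discarding $O(k)$ links in expectation, we may assume that the pockets of $P-e$ containing the anchors have volume less than $\varepsilon^{-2}$. We show that such a link is typical with probability at least $1/2$.

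Suppose an anchor is outside the core of $P-e$. Let $A_1,\dots,A_r$ be the nodes below the core on the way down to it. For a cycle $\sigma$ with parent $A_j$, let $q_\sigma$ be the probability that Step 1 on $P-e$ divides $\sigma$ as in $P$. That means dividing it at $A_{j+1}$ if it contains that node, and leaving it whole otherwise.

Put $s(A_{r+1})=1$. The cycle through $A_j$ and $A_{j+1}$ has $q_\sigma=s(A_{j+1})/s(A_j)$. The product of $q_\sigma$ over the other cycles with parent $A_j$ is at least the same ratio, because $\prod(1-t_i)\ge1-\sum t_i$. Telescoping, and including both anchors, gives $\sum_\sigma\ln(1/q_\sigma)\le8L$.

If $\sigma$ carries a mark, which has probability at most $2\theta$, its factor in the likelihood ratio is at most $1/q_\sigma$. If it carries none, the factor is at most $1/(1-\theta(1-q_\sigma))\le q_\sigma^{-\theta}$. So the logarithm of the product of these factors is bounded by a nonnegative variable of mean at most $24\theta L$. It exceeds $100\theta L$ with probability at most $1/4$.

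The only other cycles that change are those through $A_1$ and the core, one for each anchor. They give at most four links of $P$. With probability at least $1-4\theta$ none of these is marked, and then their factors are at most one. So $\gamma$ is typical with probability at least $1/2$, and is marked and typical with probability at least $\theta/2$.

Next, every subset of $\mathcal M$ has rank at least one sixth of its size. To see this, note that a cycle supplies at most two arcs. Take one edge from each cycle involved, say $D$ edges in all, and contract all other edges. The result has no cut of size at most two, so it has at most $\max(1,2D/3)$ vertices. Hence at least $D/3$ of its edges lie outside a spanning tree.

It follows that $B_i$ holds at least one sixth of the weight $\sum1.1^{\ell_i}$. This weight therefore grows by a factor of at most $13/12$ per step. Call an arc of $\mathcal M$ *starved* if it lies in fewer than $J/12$ of the bases. The number of starved arcs is at most
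$$m\,(13/12)^J\,1.1^{-11J/12}\le me^{-0.007J}\le k .$$

So all but $4k/\theta$ links are starved with probability at most $\theta/4$. If $\gamma\in B_i$ and its variable $g$ is zero, then $\gamma\in I$, since the other priorities can only fall. Each remaining link is thus tested with probability at least $(\theta/4)(1/12)\theta$. □

The *units* are the arcs of $I$ and the twigs not contained in them. The *base* is what remains of $P^\circ$ when the units are removed. Units are disjoint and their anchors lie in the base. Since $I$ is independent, each component of the base contains a terminal.

A *round* drops each unit and each negative edge independently with probability $1/2$. Dropping a unit deletes its edges and its vertices, but not its anchors. We also delete the components of $P$ that have no terminal. We then compute a minimum-cost configuration of the resulting *training graph*. Two base vertices are *close* in the round if their distance is at most $1/2$. A *batch* consists of $R=\lceil\kappa\log_2(1/\varepsilon)\rceil$ independent rounds.

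LEMMA 7. *Let $e$ be a spine edge of $\gamma$. Consider an outcome, consisting of the marks outside $\gamma$, the set $I$ and the coin tosses of a batch, in which $\gamma$ is tested and is dropped in every round. Define its **image** for $P-e$ by keeping the marks and tosses, replacing $I$ by $I-\gamma$, and dropping $e$ and the halves of $\gamma$ in every round.*

*The image has the same base and the same training graphs. The outcome is at most $\Lambda=8^R\varepsilon^{-\kappa}=O(\varepsilon^{-4\kappa})$ times as likely as its image.*

Proof: The first claim follows from Lemma 5. The marks contribute a factor of at most $\varepsilon^{-100\theta}$ to the ratio, and the extra tosses contribute at most $8^R$.

Given the marks, the matroid for $P-e$ is the contraction by $\gamma$ of the matroid for $P$. We claim that its loads satisfy $\ell'_i\ge\ell_i$. For the induction step we need only consider an arc with $\ell'_i=\ell_i$ that lies outside $B_i$. It is spanned by its predecessors in the order of $\ell_i$. Apart from $\gamma$, these also precede it in the order of $\ell'_i$, so it lies outside $B'_i$ as well.

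Since $|B'_i|=|B_i|-1$, we also have $\sum(\ell'_i-\ell_i)\le i$, summing over $\mathcal M-\gamma$. So any vector of priorities on $\mathcal M-\gamma$ is at most $(1-\theta)^{-J}\le\varepsilon^{-400\theta}$ times as likely for $P$ as for $P-e$. Finally, if $\gamma$ lies in the greedy basis $I$, then $I-\gamma$ is the greedy basis of the contraction. □

### 4.2. The test

A negative edge is *relevant* if each of its ends lies in the base or in a unit, and they do not lie in the same unit. It *touches* the units containing its ends. An *anchor pair* of the edge is obtained by replacing each end that lies in a unit by an anchor of that unit. A *packing* is a set of relevant edges no two of which touch the same unit. Let $\alpha=2^{-2/\kappa}$, so that $\alpha^R\le\varepsilon^2$.

**Algorithm Audit:** Perform $Q=\lceil400L/\theta^2\rceil$ independent trials of the following steps.

1. Run Select. By sampling rounds, estimate to within $\alpha/4$ the probability that each pair of base vertices is close.
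2. Call a relevant edge a *conflict* if one of its anchor pairs has estimate at least $\alpha/2$. Find a maximal packing of conflicts. A unit is *suspect* if this packing touches it, or if it contains both ends of a negative edge.
3. A link *passes* if it is tested, it is not suspect, and its anchors have estimate at least $7/8$.
4. Run $Q'=\lceil4^RL\rceil$ new batches. The *batch graph* consists of the relevant edges with an anchor pair that is close in all $R$ rounds. In each batch graph, build a packing greedily in the fixed order of $E$, and *flag* the links that it touches.

A link *fails* if it passes in no trial. With polynomially many samples, all estimates are accurate except with probability $m^{-10}$. We analyze the algorithm as if inaccurate estimates were replaced by exact values. This changes the final expected number of mistakes by at most $m^{-9}\le k$.

THEOREM 8. *In expectation:*

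*(a) $O(k)$ links fail, and $O(\varepsilon^{-3\kappa}k)$ links are flagged;*

*(b) $O(\varepsilon^{1/5}k)$ bad links pass;*

*(c) $O(\varepsilon^{1-7\kappa}k)$ bad links pass and are never flagged.*

The proof needs two more lemmas. Put $B=N+|S|$, so that $\mathbb EB\le3k$.

LEMMA 9. *In each trial, every packing of conflicts has size $O(B)$, there are $O(B)$ suspect units, and $O(B)$ tested links do not pass. A batch graph has $O(\varepsilon k)$ edges that are not conflicts, in expectation.*

Proof: Let $F$ be a spanning forest of the base. It has at most $|S|$ components. Every training graph contains $F$ and has a configuration of cost at most $N$.

Given a packing of conflicts, choose for each edge an anchor pair that is close with probability at least $\alpha/4$, and give it target $1$. Put it in $\mathcal T$ if neither the edge nor any unit it touches is dropped. These events are independent and have probability at least $1/8$. For a pair in $\mathcal T$, the triangle inequality bounds $z_i$ by the cost of the edge plus the lengths of the positive edges in its units. These amounts sum to at most $N$, so Lemma 4 bounds the packing.

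A unit containing both ends of a negative edge contains a noisy edge. This gives the bound on suspect units.

For tested links with estimate below $7/8$, apply Lemma 4 to their anchors with target $0$, letting $\mathcal T$ consist of the links that are not dropped.

Finally, an edge that is not a conflict enters a batch graph with probability at most $4\alpha^R$. □

The set of suspect units depends on all the labels in a way we cannot control. The next lemma handles this by an argument that works for every small set of suspect units at once.

LEMMA 10. *In one trial, the expected number of links that have a false spine edge and pass is $O(\varepsilon^{1/4-2\kappa}Lk)$.*

Proof: For the analysis, run one more batch, and call each false edge *fresh* independently with probability $\delta=\varepsilon^{1/4}$. Let $\Phi$ be the set of fresh edges and let $P_0=P-\Phi$. Given $P_0$, the edges are fresh independently, each with odds at most $2\delta\varepsilon$.

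A fresh edge is *isolated* if the pockets of $P_0$ at its ends contain no end of another fresh edge. By Lemma 2(b), the expected number of fresh edges that are not isolated is $O(\delta^2k)$.

Let $\Psi$ consist of the isolated edges that lie on the spine of a link that is tested and is dropped throughout the batch. Let the *view* $\xi$ consist of $S$, $P_0$, $\Phi\setminus\Psi$, the training graphs, and the set $I$ without the links of $\Psi$.

*Step 1: given the view, $\Psi$ is a sparse random set.* Vertices in the core of $P_0$ stay in the core when edges are added. So merging them with the root changes no cut of size at most two. After this merging, an isolated edge and the pockets at its ends meet the rest of the positive graph only at the root. Whether it is a spine edge, and whether its link is typical, therefore depend only on these pockets and the marks in them.

Consequently, for $e\in\Psi$, passing to the image in Lemma 7 replaces $\Psi$ by $\Psi-e$ and preserves $\xi$. With $\rho=2\delta\varepsilon\Lambda$, for every set $Y$ and every $e\in Y$ we get
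$$\Pr[\Psi=Y,\ \xi]\le\rho\,\Pr[\Psi=Y-e,\ \xi].$$
Hence $\Pr[Y\subseteq\Psi\mid\xi]\le\rho^{|Y|}$. Summing over subsets, every edge set $K$ determined by $\xi$ satisfies
$$\mathbb E\big[2^{|K\cap\Psi|}\mid\xi\big]\le e^{\rho|K|}.\tag{1}$$

*Step 2: a small cover.* Take images for all the edges of $\Psi$, and let $H$ be the resulting batch graph for $P-\Psi$. It is determined by $\xi$. Its units are the original ones, with each link of $\Psi$ replaced by its halves.

Take the original units that are suspect, or are touched by an edge of the original batch graph that is not a conflict. Replace links of $\Psi$ by their halves, and call the resulting set $\mathcal U$. By the maximality of the packing in Step 2 of Audit:

> Every edge of $H\setminus\Psi$ that touches a unit touches one in $\mathcal U$.

Each unit is touched by at most one edge of $\Psi$. By Lemma 9, both $|\mathcal U|$ and the number of edges of $H$ touching no unit have expectation $O(k)$. Let $\mathcal A$ be the set of edges of $H\cap\Psi$ that touch no unit of $\mathcal U$.

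*Step 3: $\mathcal A$ is small.* Let $t=\lceil\varepsilon^{-1/2}\rceil$. Start with all units alive. While some living unit has at least $t$ living units as neighbors in $H$, take the first such unit. If it lies in $\mathcal U$, kill it. Otherwise call the step *special*, and kill the unit and all its neighbors. A special step kills at least $t-1$ living members of $\mathcal U$, so the number $j$ of special steps is at most $|\mathcal U|/(t-1)$.

At the end, let $K$ consist of the following edges of $H$:

- those touching no unit;
- those touching exactly one unit, and that are the only such edge at that unit;
- those joining two living units, and that are the only edge between them.

The covering property gives $\mathbb E|K|=O(tk)$. It also shows that an edge of $\mathcal A$ belongs to $K$ unless it touches a unit chosen in a special step. So $|\mathcal A|\le j+|K\cap\Psi|$.

Given $\xi$, the possible runs of this process are the leaves of a binary tree, and each run determines $K$. Give a run the weight $w$ obtained by multiplying $1/t$ for each special step and $1-1/t$ for each other step. The weights sum to one. By (1), the actual run satisfies $\mathbb E[w\,2^{|K\cap\Psi|}e^{-\rho|K|}]\le1$. Jensen's inequality now gives
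$$\ln2\cdot\mathbb E|K\cap\Psi|\le\rho\,\mathbb E|K|+\mathbb E\big[j\ln t+2|\mathcal U|/t\big].$$
Therefore $\mathbb E|\mathcal A|=O(\varepsilon^{1/2}Lk)$.

*Step 4: conclusion.* Consider a link that passes and has a false spine edge $e$. Its anchors are close with probability at least $3/4$. So with probability at least $\delta4^{-R}$, the edge $e$ is fresh and, in every round, the link is dropped and its anchors are close.

In that case $e\in\mathcal A$, unless $e$ is not isolated or the link is touched by an edge of the batch graph that is not a conflict. The expected number of such links is thus at most
$$\delta^{-1}4^R\cdot O(\varepsilon^{1/2}L+\delta^2+\varepsilon)\,k=O(\varepsilon^{1/4-2\kappa}Lk).\qquad\square$$

Proof of Theorem 8: (a) By Lemma 6 and a Chernoff bound, all but $O(k)$ links in expectation are tested in at least $\theta^2Q/96$ trials. By Lemma 9, only $O(B)$ of these can fail. Lemma 9 also shows that each greedy packing has expected size $O(k)$. So $O(QQ'k)=O(\varepsilon^{-3\kappa}k)$ links are flagged.

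(b) First consider a bad link that passes and has no false spine edge. Its route contains a false edge $e$ off the spine. In $P-e$ its pocket is still connected and the core is unchanged, so it is still a pocket. Moreover, $e$ is the only negative edge inside it. In any labeling, at most $N$ pockets contain a negative edge. By $(*)$, there are at most $2\varepsilon k$ links of this kind in expectation.

For the other bad links, sum Lemma 10 over the trials.

(c) As in (b), we need only consider a link $\gamma$ that passes in some trial and has a false spine edge $e$. Except with probability $(1-4^{-R})^{Q'}\le\varepsilon$, that trial has a batch throughout which $\gamma$ is dropped and its anchors are close. Suppose this batch does not flag $\gamma$. We claim that the greedy packing of the image for $P-e$ contains $e$.

The edge $e$ belongs to the image's batch graph. Every other edge of that graph belongs to the original batch graph, since $\gamma$ contains no negative edge. The edges not touching $\gamma$ are the same in both. In the original run $\gamma$ stayed free, so each edge touching it was refused on account of another unit. The two runs therefore agree until $e$ is reached. At that point its units are free and it is taken.

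By $(*)$ and Lemma 7, the expected number of such $e$ per batch is at most $2\varepsilon\Lambda$ times the expected size of a greedy packing. The total is $O(QQ'\varepsilon\Lambda k)=O(\varepsilon^{1-7\kappa}k)$. □

## 5. Testing Links by Random Walks

Theorem 8 may leave somewhat more than $\varepsilon^2m$ bad links unnoticed. Since rounding loses a square root, this is slightly too many. Our second test gets below $\varepsilon^2m$. In return, it sets aside many more links.

Let $T=\lceil\varepsilon^{-1/200}\rceil$, $\beta=\varepsilon^6$ and $\zeta=(17T)^{-4}/8$. Form $G'$ by adding each negative edge to $P$ independently with probability $\varepsilon^{1/10}$. The added edges hide the false ones. Indeed, condition on the unlabeled graph $G'$, on $S$, and on the labels of the edges that are not cross. Then the cross edges of $G'$ are false independently, each with probability at most $\eta=\varepsilon^{9/10}$.

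For $W\subseteq V$, consider the following walk on $W$. With probability $1/2$ it stays put. Otherwise it picks a uniform edge of $G$ at the current vertex, and crosses it if the edge lies in $G'[W]$. Let $p_v$ be its distribution after $T$ steps from $v$. The degrees form a stationary measure, so for every edge $e$,
$$\sum_{v\in W}\deg v\cdot\mathbb E_v[\text{number of crossings of }e\text{ in }T\text{ steps}]\le T.\tag{2}$$

LEMMA 11. *From the unlabeled graphs one can efficiently partition $V$ into a set $W$ and sets of volume at most $4/\beta$, cutting $O(m\sqrt{L/T})$ edges of $G'$, so that $\sum_zp_v(z)^2/\deg z\le\beta$ for all $v\in W$.*

Proof: Start with $W=V$, and suppose $v$ violates the condition. Let $q_t$ be the density of the $t$-step walk from $v$ with respect to the degrees, and use degree-weighted norms. Then $\|q_t\|^2$ is nonincreasing, starts at most $1$, and ends above $\beta$. So $\|q_{t+1}\|^2\ge\beta^{1/T}\|q_t\|^2$ for some $t<T$. Since the walk is lazy, $q_t$ has Rayleigh quotient $O(L/T)$.

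The function $(q_t-\beta/4)_+$ keeps at least half of the squared norm, has no larger Dirichlet form, and has support of volume at most $4/\beta$. By Cheeger's inequality, one of its level sets $Z$ is left by $O(\sqrt{L/T})\,\mathrm{vol}(Z)$ edges of $G'[W]$. Remove $Z$ from $W$ and repeat. □

Fix this $W$. A *$W$-link* is a link of $G'[W]$ with distinct anchors; its route is chosen without looking at the labels. The *pieces* are the sets removed in Lemma 11, together with the pockets of $G'[W]$ of volume less than $\varepsilon^{-2}$.

Let $p_v^+$ be the part of $p_v$ contributed by walks that use only positive edges. Let $p_v^\circ$ be the part contributed by walks that also use no cross edge. Thus $p_v^\circ$ is supported on the true cluster of $v$, and it is fixed by the conditioning above. We write $y=1-x$ and $x(p,p')=\sum p(z)p'(z')x(z,z')$, and likewise for $y$.

Call $v$ *weak* if either of the following holds:

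- its $T$-step walk crosses a negative edge with probability more than $\zeta$;
- deleting at most two edges of $G'[W]$ can leave it in a component of volume at most $4T$.

**Algorithm Diffuse:**

1. For a $W$-link $g$ with anchors $a,b$, let $\lambda_g$ be $0$, $\varepsilon^{-1/2}$ or $1$, according as its route has no negative edge, exactly one, or more than one.
2. Find a configuration minimizing $x(P)+\sum_g\lambda_g\,y(p_a^+,p_b^+)$.
3. Call $g$ *clear* if its route is positive, its anchors are not weak, and $x(p_a^+,p_b^+)\le\zeta^2/2$.
4. Classify the links of $P$ with distinct anchors. A link is *internal* if its anchors lie in the same piece. It is *trusted* if its route stays in $W$, its anchors are in the core of $G'[W]$, and every $W$-link that its route runs through is clear. Otherwise it is *doubtful*.

THEOREM 12. *In expectation, $O(\varepsilon^{24\kappa}m)$ links are doubtful and $O(\varepsilon^{2.3}m)$ trusted links are bad.*

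We first show that a walk from a vertex that is not weak has a fair chance of staying in its own cluster.

LEMMA 13. *For each $v\in W$, the conditional probability that $v$ is not weak and $p_v^\circ$ has mass less than $\zeta$ is $O(\varepsilon^{2.6})$.*

Proof: Suppose $v$ is not weak. We claim that its walk avoids any set $Y$ of at most two edges with probability at least $4\zeta$.

Call a vertex *safe* if its $T$-step walk avoids $Y$ with probability at least $1/2$. By (2), the other vertices have total volume less than $4T$. So there is a path of at most $4T$ edges, avoiding $Y$, from $v$ to a safe vertex.

Let $h(u)$ be the probability of reaching a safe vertex from $u$ before crossing $Y$. For $c<1$, sum the harmonic equations for $h$ over the set $\{h\le c\}$. This shows that the increments of $h$ along the edges outside $Y$ that leave this set add up to
$$\psi(c)=\sum_{u:\,h(u)\le c}h(u)\cdot(\text{number of edges of }Y\text{ at }u)\le4c .$$

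Hence one step along the path raises the running maximum $c$ of $h$ by at most $\psi(c)$. The function $\psi$ is nondecreasing and takes at most four nonzero values. During the steps on which it takes one value, $c$ grows by a factor of at most $1+16T$. Thus $h(v)\ge(17T)^{-4}=8\zeta$, which proves the claim.

Let $w_e$ be the probability that the walk from $v$ crosses $e$, so that $\sum w_e\le T$. Suppose $p_v^\circ$ has mass less than $\zeta$. By the claim, the false edges have total weight at least $2\zeta$ even after any two are removed. So the sum of $w_ew_{e'}w_{e''}$ over ordered triples of distinct false edges is at least $\zeta^3$. Its expectation is at most $(\eta T)^3$, and Markov's inequality finishes the proof. □

Proof of Theorem 12: *Doubtful links.* Let $M$ be the number of negative edges in $G'$. If a route has exactly one negative edge and no noisy edge, its anchors lie in different true clusters. By (2), the value of $x^*$ in Step 2 is therefore at most $N+\varepsilon^{-1/2}(1+T)N+M$. It follows that $\mathbb E\,x(P)=O(\varepsilon^{1/10}m)$.

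A $W$-link can fail to be clear in four ways.

- At most $M$ routes contain a negative edge.
- By (2), the vertices that are weak for the first reason have volume at most $TM/\zeta$.
- If a core vertex is weak for the second reason, its small component contains a terminal. By Lemma 2(c), these vertices have expected volume $O(T^3\varepsilon m)$.
- By (2) and the triangle inequality, $x(p_a^+,p_b^+)$ sums to at most $(T+1)x(P)$ over the positive routes. So it exceeds $\zeta^2/2$ for at most $2(T+1)x(P)/\zeta^2$ of them.

In all, $O(T^9\varepsilon^{1/10}m)=O(\varepsilon^{1/20}m)$ of the $W$-links are not clear, in expectation. Each is used by at most one route of $P$.

Any other doubtful link either has an edge cut by Lemma 11 on its route, or has its route in $W$ and an anchor in a pocket $Z$ of $G'[W]$. In the second case, the anchor is in the core of $P$, so at least three edges of $P$ leave $Z$, and one of them was cut by Lemma 11. If $Z$ is a piece, the route leaves it through one of its at most two edges in $G'[W]$. The pockets that are not pieces have expected volume $O(k)$. The expected number of doubtful links is thus
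$$O(\varepsilon^{1/20}m+m\sqrt{L/T}+k)=O(\varepsilon^{24\kappa}m).$$

*Bad trusted links.* Each of these runs through its own $W$-link that is both clear and bad, so we count those. For a bad $W$-link $g$, put $Y_g=y(p_a^\circ,p_b^\circ)$. From now on, all sums run over bad $W$-links.

Tensor each vector of the optimal configuration with the unit vector of its true cluster. This gives the configuration $\max(x,x^*)$. The first term of the objective rises by at most $N$, and the second falls by at least $\sum\lambda_gY_g$. By optimality,
$$\sum_g\lambda_gY_g\le N.\tag{3}$$

Let $X_g$ indicate that the route of $g$ is positive, and condition as at the start of this section. If the route has a negative edge that is not cross, then $X_g=0$. Otherwise there are two cases.

- With one cross edge on the route, $\mathbb EX_g\le\eta$ and $\mathbb E\lambda_g\ge\varepsilon^{-1/2}/2$.
- With more than one, $\mathbb EX_g\le\eta^2$ and $\mathbb E\lambda_g\ge1/2$.

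So the variables $D_g=X_g-2\varepsilon^{1.4}\lambda_g$ have nonpositive means. They lie in $[-1,1]$, and they are independent because routes are edge-disjoint. Since $Y_g\ge0$, Fact 3 gives
$$\sum_gD_gY_g\le2\max_{s,s'}\sum_g(D_g-\mathbb ED_g)\,\langle p_a^\circ,s\rangle\langle p_b^\circ,s'\rangle .$$

Both inner products lie in $[-1,1]$. Symmetrize, write each product as a difference of two squares, and apply the contraction inequality. With independent random signs $\sigma_g$, the expectation of the right side is at most a constant times
$$\mathbb E\Big\|\sum_g\sigma_gp_a^\circ\Big\|_1+\mathbb E\Big\|\sum_g\sigma_gp_b^\circ\Big\|_1 .$$
By Cauchy–Schwarz and Lemma 11, the first term is at most $\sum_z\big(\sum_gp_a^\circ(z)^2\big)^{1/2}\le\sqrt{2m\cdot m\beta}$, and the same bound holds for the second. Together with (3), this gives $\mathbb E\sum X_gY_g=O(\varepsilon^{2.4}m)$.

If $g$ is clear and both $p_a^\circ$ and $p_b^\circ$ have mass at least $\zeta$, then $X_gY_g\ge\zeta^2/2$. There are $O(\varepsilon^{2.4}m/\zeta^2)=O(\varepsilon^{2.3}m)$ such $g$ in expectation. By Lemma 13, the other clear bad $W$-links number $O(\varepsilon^{2.6}m)$. □

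## 6. A Clustering with $O(\varepsilon m)$ Mistakes

We now weight each link by our confidence in it. A link $\gamma$ with distinct anchors is assigned to the first row of this table that applies to it.

| Type | Weight $w_\gamma$ | Expected number | Expected number bad |
|---|---|---|---|
| failed | $0$ | $O(k)$ | $O(k)$ |
| flagged | $\varepsilon^{-1/5}$ | $O(\varepsilon^{-3\kappa}k)$ | $O(\varepsilon^{1/5}k)$ |
| doubtful | $\varepsilon^{-1+7\kappa}$ | $O(\varepsilon^{24\kappa}m)$ | $O(\varepsilon^{1-7\kappa}k)$ |
| internal | $\varepsilon^{-1+7\kappa}$ | at most $m$ | $O(\varepsilon^{1-7\kappa}k)$ |
| trusted | $\varepsilon^{-1.3}$ | at most $m$ | $O(\varepsilon^{1.3}k)$ |

The last two columns restate Theorems 8 and 12. Write $x_\gamma$ for the distance between the anchors of $\gamma$, and let $r=\varepsilon^{2-30\kappa}$.

**Algorithm Weigh&Round:**

1. Find a configuration minimizing $\mathrm{cost}(x)+\sum_\gamma w_\gamma x_\gamma$.
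2. Using Fact 2, partition the core vertices in each piece into cells of diameter at most $r$. Give all vertices of a cell the vector of one of them.
3. Cluster the core by the signs of the vectors against $\lceil3L\rceil$ random hyperplanes.
4. Call a pocket *short* if some positive edge leaves it and the positive edges inside it or leaving it have total $x$-length at most $1/8$. Put each short pocket into the cluster of one of its positive neighbors in the core.
5. Cluster every other pocket on its own, using Lemma 3.

Proof of Theorem 1: By the table, $x^*$ has expected value $O(k)$ in Step 1. So the same holds for the optimum $x$.

There are at most $8\,\mathrm{cost}(x)$ pockets in Step 5 that have a leaving positive edge, and each has at most two. With Lemma 3, the edges meeting the pockets of Step 5 account for $O(k)$ mistakes in expectation.

Every other vertex is clustered according to the vector of a vertex within distance $1/8+r$ of it. At most $8\,\mathrm{cost}(x)$ negative edges have length below $7/8$. For any longer negative edge, the two vectors used are at distance at least $1/2$, and so at an angle of at least $\pi/3$. Such an edge is a mistake with probability at most $(2/3)^{3L}\le\varepsilon$.

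The remaining mistakes are positive edges, at most one for each link whose anchors are separated. Failed links contribute $O(k)$. Step 3 separates two vectors at distance $d$ with probability $O(L\sqrt d)$ (Goemans and Williamson, 1995). Step 2 adds at most $2r$ to any distance, and does not move the anchors of trusted links.

In a row with weight $w>0$, the sum of the $x_\gamma$ has expectation $O(k/w)$. By Cauchy–Schwarz, the flagged, doubtful and trusted rows contribute, up to constant factors,
$$\begin{aligned}
\text{flagged:}\quad& L\sqrt{\varepsilon^{-3\kappa}k\cdot\varepsilon^{1/5}k}+L\sqrt r\,\varepsilon^{-3\kappa}k,\\
\text{doubtful:}\quad& L\sqrt{\varepsilon^{24\kappa}m\cdot\varepsilon^{1-7\kappa}k}+L\sqrt r\,\varepsilon^{24\kappa}m=L(\varepsilon^{8.5\kappa}+\varepsilon^{9\kappa})k,\\
\text{trusted:}\quad& L\sqrt{m\cdot\varepsilon^{1.3}k}=L\varepsilon^{0.15}k .
\end{aligned}$$
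Each of these is $O(k)$.

The anchors of an internal link can be separated only if they fall in different cells. A piece has $\mathrm{poly}(1/\varepsilon)$ vertices, so they are separated with probability
$$O\Big(\min(1,Lx_\gamma/r)\cdot L\sqrt{x_\gamma+2r}\Big)=O(L^2x_\gamma/\sqrt r).$$
This sums to $O(L^2\varepsilon^{8\kappa}k)=O(k)$ in expectation, and proves the theorem when $\varepsilon$ is known and $m^{-2}\le\varepsilon\le\varepsilon_0$.

If $\varepsilon>\varepsilon_0/2$, any clustering has $O(\varepsilon m)$ mistakes. If $\varepsilon<m^{-2}$, we try changing each set of at most one label, take the components of the positive edges, and keep the best result. Its expected cost is at most $\varepsilon m+m(\varepsilon m)^2\le2\varepsilon m$.

Finally, when $\varepsilon$ is unknown, we run this last procedure, run the main algorithm for every power of two in $[m^{-2},\varepsilon_0]$, and output the clustering with the fewest disagreements. □

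## 7. Conclusions

We have shown that, under independent noise of rate at most $\varepsilon$, every unweighted graph can be clustered in polynomial time with $O(\varepsilon m)$ expected disagreements, whatever the true partition. Our constant is very large, and a simple algorithm with a small one would be welcome.

Three extensions are not covered by our proof. The first is weighted edges, such as the log-odds weights that motivated the problem. The second is to replace $\varepsilon m$ by the sum of the individual error probabilities when these differ widely. The third is the model of Makarychev et al. (2015), in which an adversary sees the randomly selected edges before deciding which to flip. Both of our tests rely on the independence of the labels, which that adversary can destroy.
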